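# Minimax Regret for Semi-Bandits with a Learned Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online predict-then-optimize methods for semi-bandit feedback share a learned feature map across per-arm linear heads and explore with one confidence interval per arm. Their regret analysis treats the map as correct and fixed. We remove this assumption for affine maps and Gaussian contexts. With $n$ arms, at most $k$ arms per decision, $d$ inputs and an unknown representation of bounded width, the minimax regret over a long horizon $T$ is
$$\tilde\Theta\Big(\sqrt{T\big(k(n+d)+n\sqrt{kd}\big)}\Big).$$
Arm-level optimism is optimal for known features, but it cannot reach this rate. Its best regret at width $q$ is $\tilde\Theta\big(\sqrt{kT(q(n+d)+n\sqrt d)}\big)$, which is worse by $k^{1/4}$ when $n=d$ and $q$ is bounded. The minimax rate is attained by measuring uncertainty on whole decisions.

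Both upper bounds come from AuditUCB, which grows its representation online and never replays an observation. Its arm-level version makes one solver call per round, does not need to know $q$, and is minimax optimal whenever $k\le q$. We assume no incoherence, eigenvalue, margin or coverage condition.

## 1 Introduction

A factory orders from $k$ of its $n$ suppliers each day. It sees $d$ market indicators before ordering, and afterwards learns the cost only of the orders it placed. Separate regressions for the suppliers have $nd$ parameters. If a few combinations of indicators drive every cost, a shared representation should be much cheaper to learn. But these combinations are unknown, and the only evidence for one of them may lie with a rarely used supplier.

Dhakal et al. [5] study such problems as online decision-focused learning under semi-bandit feedback. Their method, BayesianSPO, trains a shared affine feature map, gives each arm a Bayesian linear head, and explores by UCB. Their regret bound requires the map to be correct and frozen. Their conclusion raises three questions. What can be guaranteed while the map moves? Should the heads be rebuilt by replay? Should exploration target decisions rather than individual costs? We answer these at the level of worst-case regret, in the cost model of their analysis and with the Gaussian contexts of their synthetic benchmarks.

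There are three obstacles. (i) *Staleness*: stored statistics were computed with earlier features. (ii) *Search*: last-layer uncertainty ignores directions outside the representation. (iii) *Overfitting*: the data that select a new direction also bias any estimate of what is still missing. Our contributions are:

(1) We construct confidence intervals that stay valid while the representation moves, without replay. (2) We determine the best regret of arm-level optimism and attain it efficiently. (3) We determine the minimax regret when $k\le q$, and for every $k$ when $q$ is bounded. This separates decision-level from arm-level exploration. (4) We show that ordinary last-layer UCB can have linear regret, however its features are trained.

## 2 Related Work and Positioning

Table 1: Optimal worst-case regret at bounded width, up to logarithms.

| | Arm-level optimism | Any learner |
|---|---|---|
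| Known representation [5, 13] | $\sqrt{knT}$ | $\sqrt{knT}$ |
| **Unknown representation (this work)** | $\sqrt{T(k(n+d)+kn\sqrt d)}$ | $\sqrt{T(k(n+d)+n\sqrt{kd})}$ |

**Last-layer exploration.** The neural-linear architecture was popularized by Riquelme et al. [19]. Nabati et al. [17] correct its stale statistics by likelihood matching. Xu et al. [23] prove a regret bound in the neural tangent regime, with a last layer as wide as the input.

**Low-rank bandits.** For $k=1$, ignoring the shared structure gives regret $\tilde O(\sqrt{ndT})$ [3]. General low-rank bandit bounds scale as $(n+d)^{3/2}\sqrt{qT}$ [10, 16]. Regression reductions multiply the number of arms by the complexity of the model class [7]; see [18] for semi-bandits. Jedra et al. [9] obtain gains for finitely many contexts and incoherent, well-conditioned matrices. In multi-task bandits [15, 24] every task is sampled in every round, so tasks do not compete for observations. We know of no earlier $\sqrt T$ bound in our model that improves on the product $nd$ for all low-rank instances.

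**Decision-level bonuses.** Combes et al. [4] use one bonus per decision to improve gap-dependent regret. With known features this cannot improve the worst-case rate.

**Borrowed ideas.** Growing a representation on demand follows Balcan et al. [2]. Penalizing unlearned directions more heavily appears in [10]. A linear signal can be detected from about $\sqrt d$ samples [8, 12], and such estimates yield confidence balls [20]. In bandits they have been used for selection among known nested models [6] and for estimating the optimal value [11]. Our additions are an audit that survives adaptive feature selection, its decision-level form, and a potential argument over the unknown arm parameters.

## 3 Problem Setup and the Last-Layer Blind Spot

**Protocol.** The feasible set $\mathcal W\subseteq\{0,1\}^n$ has at most $k$ arms per decision. In round $t$ the learner sees a fresh $x_t\sim\mathcal N(0,I_d)$, chooses $w_t\in\mathcal W$, and observes $c_{t,i}$ for $i\in S_t=\operatorname{supp}(w_t)$. Costs are
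$$c_{t,i}=\tilde c_{t,i}+\epsilon_{t,i},\qquad \tilde c_{t,i}=a_i+\theta_i^\top x_t,\qquad a_i^2+\|\theta_i\|^2\le1 .$$
Given the past, the context and the decision, the noises are independent, centered and $1$-sub-Gaussian. Pseudo-regret is
$$\tilde{\mathcal R}(T)=\sum_{t\le T}\Big(\tilde c_t^\top w_t-\min_{w\in\mathcal W}\tilde c_t^\top w\Big).$$

**Shared representation.** Let $\Theta$ have rows $\theta_i^\top$. Linear heads on an affine map of width $q$ give $\operatorname{rank}\Theta\le q$. We also use
$$q_T=\log\det\Big(I+\frac{T}{n+d}\Theta^\top\Theta\Big)\le q\log(1+T),\qquad M=q_T(n+d)+n\sqrt d .$$

**The blind spot.** Given features $h_t$, last-layer UCB stores $B_i=I+\sum h_sh_s^\top$ and $y_i=\sum c_{s,i}h_s$ over the observations of arm $i$. It scores the arm by $h_t^\top B_i^{-1}y_i-\beta\|h_t\|_{B_i^{-1}}$. It can abandon an arm before the data reveal that the arm depends on the context.

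**Proposition 1 (Last-layer UCB).** *Let any rule compute $h_t\in\mathbb R^m$ from the past and $x_t$, with first coordinate $1$ and $\|h_t\|^2\le T$. There is an absolute $c>0$ such that, if $T\ge\max\{d,2\}$ and $m(\beta^2+m\log T)\log^{3/2}T\le c\sqrt d$, last-layer UCB has expected regret at least $cT$ on a two-arm instance of rank one.*

This covers masked SPO+ training with bounded features, once a constant feature is included.

## 4 AuditUCB: Growing and Auditing the Representation

Fix $\delta\in(0,1)$ and a large absolute constant $C_0$. Set
$$L=\lceil C_0\log(2ndT/\delta)\rceil,\qquad \tau=L^{10}(n+d).$$
Terms with a zero count in the denominator are zero.

**Shared representation.** The learner holds orthonormal directions $v_1,\dots,v_m$, starting with $m=0$. Let $P$ project onto their span and let $P^\perp=I-P$. A context splits into
$$h_t=(1,v_1^\top x_t,\dots,v_m^\top x_t),\qquad z_t=P^\perp x_t .$$
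Decisions use only $h_t$, so $z_t$ acts as independent noise. Directions are only ever appended, and stored statistics are then padded with zeros.

**Heads.** Arm $i$ has $N_i$ retained observations, from which it stores $B_i$ and $y_i$ as above. Let $\nu_{ij}$ be the value of $N_i$ when $v_j$ was appended. With clipping to $[-L,L]$, predictions and residuals are
$$A_i=B_i+\operatorname{diag}(0,\nu_{i1},\dots,\nu_{im}),\qquad \hat c_{t,i}=\operatorname{clip}(h_t^\top A_i^{-1}y_i),\qquad r_{t,i}=c_{t,i}-\hat c_{t,i}.$$

**Audit.** Write $\mu_{t,i}=P_t^\perp\theta_i$ for the slope ignored in round $t$. Summing over the retained observations of arm $i$, define
$$E_i=\sum_s\|\mu_{s,i}\|^2,\qquad g_i=\sum_s r_{s,i}z_s,\qquad Q_i=\sum_s r_{s,i}^2\|z_s\|^2 .$$
The learner estimates the missed energy $E_i$ and sets its radius by
$$\hat E_i=\frac{\|P^\perp g_i\|^2-Q_i}{N_i}+\sum_{j\le m}\frac{(v_j^\top g_i)^2}{\nu_{ij}},\qquad \beta_i^2=L^7(\sqrt d+m)+4(\hat E_i)_+ . \tag{1}$$

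**Intervals.** Whenever $N_i$ reaches a power of two, let $F_i$ project onto the eigenvectors of $A_i$ with eigenvalue below $N_i/4$. Initially $F_i=0$. The interval half-width is
$$b_{t,i}=\min\Big\{2L,\ \beta_i\Big(\|F_ih_t\|_{A_i^{-1}}+\frac{L}{\sqrt{N_i+1}}\Big)\Big\}.$$

**Masking.** Errors on arms observed together can be correlated. The learner therefore retains only $O_t\subseteq S_t$, the shortest initial segment with $\sum_{i\in O_t}b_{t,i}^2\ge1$. If no such segment exists, $O_t=S_t$. A round is *masked* if $O_t\ne S_t$.

**Growth.** Let $G$ have rows $g_i^\top$ and let $D=\operatorname{diag}(N_i)$. While $\|D^{-1/2}GP^\perp\|\ge3\sqrt\tau$ in operator norm, append a top right singular vector of this matrix.

**Arm-level exploration.** Play a minimizer of $(\hat c_t-b_t)^\top w$.

**Decision-level exploration.** This alternative rule takes a rank bound $q\ge1$. It uses the plain ridge quantities
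$$\hat c^0_{t,i}=\operatorname{clip}(h_t^\top B_i^{-1}y_i),\qquad b^0_{t,i}=\min\{2L,\ L\sqrt{m+1}\,\|h_t\|_{B_i^{-1}}\}.$$
Primes denote statistics collected since the last growth step. These are $N_i'$, $G'$ and $Q'=\sum_s\|z_s\|^2r_sr_s^\top$, where $r_s$ is set to zero outside $O_s$. For a decision $w$, let $\alpha_i=w_i/N_i'$ if $N_i'\ge k$, and $\alpha_i=0$ otherwise. With $\kappa=L^6\sqrt{k(d+k)}$, put
$$U(w)=\|G'^\top\alpha\|^2-\alpha^\top Q'\alpha,\qquad \sigma_w^2=\sum_i\alpha_i,$$
$$\Gamma_t(w)=\sqrt{2qL\,\big(U(w)+\kappa\sigma_w^2\big)_+}+L\sum_i w_i\mathbf 1\{N_i'<k\}.$$
Play a minimizer of $(\hat c_t^0-b_t^0)^\top w-\Gamma_t(w)$.

## 5 Regret with a Moving Representation

We first control the estimator, then the two exploration rules. All proofs are in Appendix B.

**Theorem 1 (Confidence without replay).** *Let decisions depend on $x_t$ only through $h_t$. With probability at least $1-\delta$:*

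(a) *$|\hat c_{t,i}-\tilde c_{t,i}|\le b_{t,i}$ for every round and every arm, observed or not.*

(b) *$m\le4q_T$ throughout, and $\sum_t\sum_{i\in O_t}\|\mu_{t,i}\|^2\le34\tau q_T$.*

(c) *$\sum_t\sum_{i\in O_t}b_{t,i}^2\le L^{16}M$.*

The key step is an identity showing that overfitting enters (1) as a nonnegative term, whose sum over arms is at most $m\tau$. The same data can therefore select features and certify what they miss.

**Theorem 2 (Regret).** *For every $\mathcal W$, each of the following holds with probability at least $1-\delta$.*

(a) *Arm-level AuditUCB satisfies $\tilde{\mathcal R}(T)\le2L^8\sqrt{kTM}+2L^{17}kM$.*

(b) *If $\operatorname{rank}\Theta\le q$, decision-level AuditUCB satisfies*
$$\tilde{\mathcal R}(T)\le L^7q\sqrt{T\big(k(n+d)+n\sqrt{kd}\big)}+3L^{17}kM .$$

The gain in (b) comes from pooling. Auditing $k$ arms separately adds $k$ error allowances of order $\sqrt d$. Auditing their sum needs one allowance of order $\sqrt{k(d+k)}$, uniformly over all decisions.

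Call a learner *arm-level optimistic* if it plays a minimizer of $\ell_t^\top w$ for lower confidence bounds $\ell_{t,i}$. The bounds may be computed in any way from the past and $x_t$. On each instance of rank at most $q$, they must satisfy $\ell_{t,i}\le\tilde c_{t,i}$ for all $t,i$ with probability at least $0.9$.

**Theorem 3 (Lower bounds).** *There are absolute $C,c>0$ such that the following holds for $2\le q\le\min\{n,d\}$, $n\ge64k$ and $T\ge C(nd)^7$. Maximize expected regret over feasible sets and instances of rank at most $q$.*

(a) *Every learner has regret at least*
$$c\sqrt{T\big(kq(n+d)+n\sqrt{k\min\{k,q\}d}\big)/\log T}.$$

(b) *Every arm-level optimistic learner has regret at least*
$$c\sqrt{kT\big(q(n+d)+n\sqrt d\big)/\log T}.$$

Taking $\delta=T^{-2}$ in Theorem 2 gives the matching bounds in expectation.

**Corollary 1 (Optimal rates).** *In the range of Theorem 3, the optimal regret of arm-level optimism is $\tilde\Theta\big(\sqrt{kT(q(n+d)+n\sqrt d)}\big)$. This is also the minimax regret when $k\le q$. For bounded $q$ and every $k$, the minimax regret is $\tilde\Theta\big(\sqrt{T(k(n+d)+n\sqrt{kd})}\big)$.*

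**Decision-focused features.** Another procedure, such as masked SPO+, may append up to $m_0$ further orthonormal directions between rounds. The proofs of Theorems 1 and 2(a) then hold with $q_T+m_0$ in place of $q_T$.

## 6 Conclusion

Learning a shared representation costs parameter estimation plus a search for ignored directions. Replay is unnecessary for both. The search is polynomially cheaper when uncertainty is attached to decisions.

**Limitations.** (i) Theory: the proofs use affine means and the independence of $h_t$ and $z_t$. For $k>q$ and growing $q$, a gap of at most $q^{3/4}$ remains, up to logarithms. The lower bounds assume a polynomially long horizon. (ii) Method: the guarantees concern AuditUCB, whose own growth rule is spectral. Its logarithmic factors are not optimized, and we report no experiments. (iii) Computation: the decision-level rule minimizes a nonlinear function over $\mathcal W$, and we do not claim that it is efficient.

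**Future work.** The main open questions are whether a linear solver suffices for the minimax rate, and what the rate is for arbitrary contexts.

## A AuditUCB algorithm

Each round proceeds as follows.

1. Compute $h_t$, $\hat c_t$ and $b_t$.
2. Choose $w_t$ by either exploration rule, with fixed tie-breaking, and form $O_t$.
3. Observe the costs and update the statistics of the arms in $O_t$.
4. Recompute $F_i$ for each $i\in O_t$ whose count is now a power of two.
5. Run the growth loop. After each append, record $\nu_{im}=N_i$, pad the feature statistics and $F_i$, and reset the primed statistics.

## B Proofs

### B.1 Setup, notation, and tools

The constants $C,c$ are absolute and independent of $C_0$. Thus $L$ exceeds any fixed multiple of $\log(2ndT/\delta)$ or of $\log L$ that appears below. An event is *typical* if it fails with probability at most $(2ndT)^Ce^{-cL}$. We intersect a bounded number of typical events, so the total failure probability is at most $\delta$.

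Let $\mathcal G_t$ be generated by the first $t-1$ rounds and $h_t$. *Predictable* means $\mathcal G_t$-measurable. The set $O_t$ is predictable, and $z_t\sim\mathcal N(0,P_t^\perp)$ given $\mathcal G_t$. Define
$$\bar c_{t,i}=a_i+\theta_i^\top P_tx_t,\qquad e_{t,i}=\bar c_{t,i}-\hat c_{t,i},\qquad \xi_{t,i}=r_{t,i}z_t-\mu_{t,i}.$$
Then $r_{t,i}=e_{t,i}+\mu_{t,i}^\top z_t+\epsilon_{t,i}$ and $\mathbb E[\xi_{t,i}\mid\mathcal G_t]=0$. Let $\Xi_i$ be the sum of $\xi_{s,i}$ over retained observations, and let $\Xi$ have rows $\Xi_i^\top$.

Call round $t$ *tame* if $|e_{t,i}|\le b_{t,i}$ and $\|\mu_{t,i}\|\le b_{t,i}$ for all $i$. This event is predictable. In B.2, every increment is multiplied by the indicator that all rounds so far are tame. Section B.4 shows that this indicator is always one.

Masking gives
$$\sum_{i\in O_t}\frac1{N_i+1}\le\sum_{i\in O_t}b_{t,i}^2\le5L^2. \tag{2}$$
In a tame round, let $\alpha$ and $u$ be predictable, with $\alpha$ supported on $O_t$. Cauchy–Schwarz gives the following bounds, where the sub-Gaussian and sub-exponential norms are conditional on $\mathcal G_t$:
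$$\Big\|\sum_i\alpha_i\mu_{t,i}\Big\|\le3L\|\alpha\|,\quad \|\alpha^\top r_t\|_{\psi_2}\le CL\|\alpha\|,\quad \Big\|u^\top\sum_i\alpha_i\xi_{t,i}\Big\|_{\psi_1}\le CL\|\alpha\|\|u\|. \tag{3}$$
The last bound uses $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ [22]. We need three standard tools.

**Fact 1** ([1, Theorem 1 and Lemma 11]). Let $h_s$ be predictable, let $\eta_s$ be conditionally centered and $\sqrt2$-sub-Gaussian, and put $B_t=I+\sum_{s\le t}h_sh_s^\top$. With probability $1-e^{-u}$, for all $t$,
$$\Big\|\sum_{s\le t}\eta_sh_s\Big\|^2_{B_t^{-1}}\le2\log\det B_t+4u.$$
Deterministically, $\sum_{s\le t}\min\{1,\|h_s\|^2_{B_{s-1}^{-1}}\}\le2\log\det B_t$.

**Fact 2** (Bernstein). Let $X_s$ be martingale differences with conditional $\psi_1$-norm at most a predictable $K_s\le c/\lambda$. With probability $1-2e^{-u}$, all partial sums satisfy
$$\Big|\sum X_s\Big|\le C\lambda\sum K_s^2+u/\lambda.$$
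This is the maximal inequality for the supermartingales $\exp(\pm\lambda\sum X_s-C\lambda^2\sum K_s^2)$. In particular, if $\sum K_s^2\le K^2$ and $K_s\le K/\sqrt p$, all partial sums are at most $CKL\sqrt p$ in absolute value with probability $1-2e^{-pL}$.

**Fact 3** (matrix Freedman). Let $X_1,\dots,X_T$ be $n\times d$ martingale differences with $\mathbb E[\|X_s\|^L\mid\mathcal G_s]\le R^L$. Suppose $\sum\mathbb E[X_sX_s^\top\mid\mathcal G_s]$ and $\sum\mathbb E[X_s^\top X_s\mid\mathcal G_s]$ have norm at most $V$. Typically, all partial sums have norm at most $C(\sqrt{VL}+RL)$.

For increments bounded by $R$, this follows from the tail bound $(n+d)\exp(-u^2/(2V+2Ru/3))$ of [21]. In general, truncate at $eR$ and recenter. Each truncation occurs with probability at most $e^{-L}$ and has bias at most $Re^{1-L}$. Neither variation increases.

### B.2 Concentration of the audit statistics

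**Lemma 1.** *Typically, as long as all rounds are tame,*
$$\|D^{-1/2}\Xi\|\le\sqrt\tau,\qquad |\theta_i^\top\Xi_i|\le E_i/4+CL^3\quad\text{for all }i.$$

*Proof.* Since $\xi_{s,i}$ lies in the range of $P_s^\perp$, we have $\theta_i^\top\xi_{s,i}=\mu_{s,i}^\top\xi_{s,i}$. The second claim is Fact 2 with $K_s=CL\|\mu_{s,i}\|\mathbf 1\{i\in O_s\}$, $\lambda=c/L^2$ and $u=L$.

For the first claim, fix $l\ge0$ and let $O_t^l=\{i\in O_t:2^l\le N_i+1<2^{l+1}\}$. Let $\rho_t$ equal $2^{-l/2}r_t$ on $O_t^l$ and zero elsewhere. Set
$$X_t=\rho_tz_t^\top-\mathbb E[\rho_tz_t^\top\mid\mathcal G_t].$$
By (2), $2^{-l}|O_t^l|\le10L^2$. Hence (3) and Hölder's inequality allow $R=CL^3\sqrt d$. For unit vectors $\alpha$ and $u$, (3) also gives
$$\mathbb E[\|X_t^\top\alpha\|^2\mid\mathcal G_t]\le CL^2d\,2^{-l}\sum_{i\in O_t^l}\alpha_i^2,\qquad \mathbb E[\|X_tu\|^2\mid\mathcal G_t]\le CL^2\,2^{-l}|O_t^l|.$$
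Each arm belongs to $O_t^l$ at most $2^l$ times, so we may take $V=CL^2(n+d)$. Fact 3 bounds the partial sums by $CL^4\sqrt{n+d}$.

The matrix $D^{-1/2}\Xi$ is the sum over $l$ of these partial sums, with each nonzero row multiplied by $\sqrt{2^l/N_i}\le1$. There are at most $1+\log_2T$ levels, which gives the bound $L^5\sqrt{n+d}$. □

**Lemma 2 (Pooled audit).** *Typically, the following holds for $p\in\{1,k\}$ as long as all rounds are tame. Take any interval of rounds starting at $t_0$, and any set $I$ of at most $p$ arms, where arm $i$ is retained $n_i\ge p$ times in the interval. Put*
$$\sigma^2=\sum_{i\in I}\frac1{n_i},\quad \rho_s=\sum_{i\in I\cap O_s}\frac{r_{s,i}}{n_i},\quad Z=\sum_s\sum_{i\in I\cap O_s}\frac{\xi_{s,i}}{n_i},\quad \mu_I=\sum_{i\in I}\mu_{t_0,i},$$
*with $s$ ranging over the interval. Then*
$$\Big|\|Z\|^2-\sum_s\rho_s^2\|z_s\|^2\Big|\le CL^5\sqrt{p(d+p)}\,\sigma^2,\qquad |\mu_I^\top Z|\le CL^2\sqrt p\,\sigma\|\mu_I\|.$$

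*Proof.* Fix $t_0$, $I$ and the numbers $n_i$ in advance. There are at most $T(1+nT)^p\le e^{pL/2}$ choices, so failure probability $Ce^{-pL}$ per choice suffices.

For $s\ge t_0$, let $\alpha_{s,i}=1/n_i$ if $i\in I\cap O_s$ and $i$ has so far been retained fewer than $n_i$ times since $t_0$. Otherwise let $\alpha_{s,i}=0$. These weights are predictable, and
$$\sum_s\|\alpha_s\|^2\le\sigma^2,\qquad \|\alpha_s\|^2\le\sigma^2/p.$$
Write $\rho_s=\alpha_s^\top r_s$, $\zeta_s=\sum_i\alpha_{s,i}\xi_{s,i}$ and $Z_s=\sum_{s'\le s}\zeta_{s'}$. We apply the last sentence of Fact 2 three times.

First take $X_s=\rho_s^2-\mathbb E[\rho_s^2\mid\mathcal G_s]$ and $K=CL^2\sigma^2/\sqrt p$. This gives $\sum\rho_s^2\le CL^3\sigma^2$. Typically $\|x_s\|^2\le dL$ for all $s$, so $\sum\rho_s^2\|z_s\|^2\le CL^4d\sigma^2$. By (3), $\sum\|\zeta_s-\rho_sz_s\|^2\le9L^2\sigma^2$. Cauchy–Schwarz then yields
$$\Big|\sum\|\zeta_s\|^2-\sum\rho_s^2\|z_s\|^2\Big|\le CL^3\sqrt d\,\sigma^2 .$$

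Next let $R=L^3\sigma\sqrt{d+p}$, $X_s=Z_{s-1}^\top\zeta_s\mathbf 1\{\|Z_{s-1}\|\le R\}$ and $K=CLR\sigma$. The partial sums are at most $CL^5\sqrt{p(d+p)}\,\sigma^2$ in absolute value. Now
$$\|Z_s\|^2=\sum_{s'\le s}\|\zeta_{s'}\|^2+2\sum_{s'\le s}Z_{s'-1}^\top\zeta_{s'} .$$
Induction gives $\|Z_s\|^2\le CL^5(d+p)\sigma^2\le R^2$. The indicator is therefore always one, and the first claim follows.

Finally, if $\mu_I\ne0$, take $X_s=\mu_I^\top\zeta_s/\|\mu_I\|$ and $K=CL\sigma$. □

### B.3 The audit survives feature selection

**Lemma 3.** *Let $\Omega_i=\sum_{j\le m}(v_j^\top\Xi_i)^2/\nu_{ij}$. On the events of Lemmas 1 and 2, as long as all rounds are tame,*
$$\tfrac12E_i-2L^6\sqrt d\le\hat E_i\le\tfrac32E_i+2L^6\sqrt d+\Omega_i,\qquad \sum_i\Omega_i\le m\tau .$$

*Proof.* Observations retained before $v_j$ was appended have $v_j^\top\mu_{s,i}=v_j^\top\theta_i$. Later ones have $z_s$ and $\mu_{s,i}$ orthogonal to $v_j$. Therefore
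$$v_j^\top g_i=\nu_{ij}v_j^\top\theta_i+v_j^\top\Xi_i,\qquad P^\perp g_i=N_iP^\perp\theta_i+P^\perp\Xi_i, \tag{4}$$
$$E_i=N_i\|P^\perp\theta_i\|^2+\sum_j\nu_{ij}(v_j^\top\theta_i)^2. \tag{5}$$
Substituting (4) into (1) and using (5) gives the identity
$$\hat E_i=E_i+2\theta_i^\top\Xi_i+\frac{\|\Xi_i\|^2-Q_i}{N_i}+\sum_j(v_j^\top\Xi_i)^2\Big(\frac1{\nu_{ij}}-\frac1{N_i}\Big).$$
The last term lies in $[0,\Omega_i]$. Lemma 1 controls the second term. Lemma 2 with $p=1$ and $t_0=1$ bounds the third by $L^6\sqrt d$ in absolute value.

The value $v_j^\top\Xi_i$ does not change after $v_j$ is appended. At that moment,
$$\sum_i\frac{(v_j^\top\Xi_i)^2}{\nu_{ij}}=\|D^{-1/2}\Xi v_j\|^2\le\tau .$$
Summing over $j$ finishes the proof. □

### B.4 Proof of Theorem 1(a)

Let $\vartheta_i=(a_i,v_1^\top\theta_i,\dots,v_m^\top\theta_i)$ and $u_i=A_i^{-1}y_i-\vartheta_i$. The vectors $(I-F_i)u_i$ and $\mu_{t,i}$ are determined before $x_t$ is drawn. By Gaussian tails, typically for all $t$ and $i$,
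$$|h_t^\top(I-F_i)u_i|\le\sqrt L\,\|(I-F_i)u_i\|,\qquad |\mu_{t,i}^\top z_t|\le\sqrt L\,\|\mu_{t,i}\|. \tag{6}$$
Typically also $|\bar c_{t,i}|,|\tilde c_{t,i}|\le L$ and $\|h_t\|_\infty^2\le L$.

Every stored, zero-padded feature satisfies
$$c_{s,i}=\vartheta_i^\top h_s+\eta_{s,i},\qquad \eta_{s,i}=\mu_{s,i}^\top z_s+\epsilon_{s,i}.$$
The noise $\eta_{s,i}$ is conditionally centered and $\sqrt2$-sub-Gaussian. Thus the stale observations form a correctly specified regression. Hadamard's inequality gives $\log\det B_i\le(m+1)L$. By Fact 1 in $\mathbb R^{d+1}$, typically
$$\Big\|\sum_s\eta_{s,i}h_s\Big\|^2_{B_i^{-1}}\le6(m+1)L. \tag{7}$$

Suppose all rounds before $t$ are tame. Let $R_i=I+\operatorname{diag}(0,\nu_{i1},\dots,\nu_{im})$. Then
$$A_iu_i=\sum_s\eta_{s,i}h_s-R_i\vartheta_i,$$
and (5) gives $\|\vartheta_i\|_{R_i}^2\le1+E_i$. Since $A_i\succeq B_i$ and $A_i\succeq R_i$, Lemma 3 yields
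$$\|u_i\|_{A_i}^2\le12(m+1)L+2+2E_i\le\beta_i^2,\qquad (N_i+1)\|\mu_{t,i}\|^2\le E_i+1\le\beta_i^2 .$$

We also have
$$A_i\succeq\tfrac18(N_i+1)(I-F_i). \tag{8}$$
This is immediate for $N_i=0$. If $2^l\le N_i<2^{l+1}$, then $A_i\succeq2^{l-2}(I-F_i)$ held when $F_i$ was computed. New observations preserve it. So do new coordinates, because they have $\nu_{ij}\ge2^l$.

Splitting $h_t$ by $F_i$ and using (6) and (8), we obtain
$$|u_i^\top h_t|+|\mu_{t,i}^\top z_t|\le\beta_i\Big(\|F_ih_t\|_{A_i^{-1}}+\frac{4\sqrt L}{\sqrt{N_i+1}}\Big).$$
Clipping cannot increase the distance to $\bar c_{t,i}$ or $\tilde c_{t,i}$, and it caps both distances at $2L$. Hence round $t$ is tame and (a) holds in it. Induction completes the proof. □

### B.5 Proof of Theorem 1(b)

By (4) and Lemma 1, $D^{-1/2}GP^\perp$ is within $\sqrt\tau$ of $D^{1/2}\Theta P^\perp$ in operator norm.

**Width.** Let $K=I+\frac T\tau\Theta P^\perp\Theta^\top$, so that $0\le\log\det K\le q_T$. Suppose $v$ is appended with singular value $s\ge3\sqrt\tau$ and left singular vector $u$. Put $f=D^{1/2}u$. Then
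$$f^\top\Theta v\ge\frac{2s}3,\qquad f^\top Kf\le T+\frac T\tau\Big(\frac{4s}3\Big)^2\le\frac T\tau\cdot\frac{17s^2}9 .$$
Cauchy–Schwarz gives $\frac T\tau\|\Theta v\|_{K^{-1}}^2\ge4/17$. The append subtracts $\frac T\tau\Theta vv^\top\Theta^\top$ from $K$, so it multiplies $\det K$ by at most $13/17<e^{-1/4}$. Hence $m\le4q_T$.

**Energy.** Let $V_t=\tau I+\Theta^\top D\Theta$ at the start of round $t$. The growth loop has stopped, so $\|D^{1/2}\Theta P_t^\perp\|\le4\sqrt\tau$. Thus $\|V_t^{1/2}P_t^\perp\|^2\le17\tau$, or equivalently $P_t^\perp\preceq17\tau V_t^{-1}$.

Also $V_{t+1}-V_t=\sum_{i\in O_t}\theta_i\theta_i^\top\preceq V_t$. Using $y\le2\log(1+y)$ on $[0,1]$,
$$\sum_{i\in O_t}\|\mu_{t,i}\|^2\le17\tau\operatorname{tr}\big(V_t^{-1}(V_{t+1}-V_t)\big)\le34\tau\log\frac{\det V_{t+1}}{\det V_t}.$$
The sum telescopes to at most $34\tau q_T$. □

### B.6 Proof of Theorem 1(c)

Adaptive selection can leave only a few directions poorly sampled.

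**Lemma 4.** *Typically, whenever $N=N_i\ge L(m+1)$, we have $\|B_i-I\|\le LN$, and $A_i$ has at most $L$ eigenvalues below $N/4$.*

*Proof.* Before each round, complete the current directions to an orthonormal basis. The coordinate vectors $\gamma_t$ of $x_t$ in these bases are independent standard Gaussians.

Fix $m$, a set of $N$ rounds, and a width $m_s\le m$ for each of them. Given $m$ and $N$, there are at most $(T(d+1))^N\le e^{NL/100}$ choices. Restrict $\gamma_s$ to $\mathbb R^m$, and let $\Pi_s$ keep its first $m_s$ coordinates. For the realized choice, the nonconstant block of $A_i$ is $I+H$, where
$$H=\sum_s\big(\Pi_s\gamma_s\gamma_s^\top\Pi_s+I-\Pi_s\big).$$

For a unit vector $u$, a Chernoff bound gives $\sum_s(u^\top\Pi_s\gamma_s)^2\le NL/4$ except with probability $2^{N/2}e^{-NL/16}$. A $1/4$-net of size $9^m$ then gives $\|\sum\Pi_s\gamma_s\gamma_s^\top\Pi_s\|\le NL/2$. Hence $\|H\|\le NL$ and $\|B_i-I\|\le NL$.

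The eigenvalue claim is trivial if $m<L$. Otherwise let $J\in\mathbb R^{m\times L}$ have orthonormal columns. Then
$$\operatorname{tr}(J^\top HJ)=NL+\sum_j\lambda_j(Z_j^2-1),$$
with independent standard normals $Z_j$, $\lambda_j\ge0$ and $\|\lambda\|^2\le NL$. Such a sum is below $-2\|\lambda\|\sqrt u$ with probability at most $e^{-u}$ [14, Lemma 1]. So the trace is at least $NL/2$ except with probability $e^{-NL/16}$.

A $1/(8L)$-net of these $J$ in operator norm has size at most $(1+16L)^{mL}\le e^{NL/100}$. Since $\|H\|\le NL$, the trace is then at least $NL/4$ for every $J$.

If $A_i$ had $L+1$ eigenvalues below $N/4$, their eigenspace would contain an $L$-dimensional subspace with zero constant coordinate. That contradicts the trace bound. The failure probabilities remain summable over all choices, $m$ and $N$. □

Let $\bar m$ be the final value of $m+1$, and put
$$\bar\beta_i^2=L^7(\sqrt d+\bar m)+4\max_t(\hat E_{t,i})_+.$$
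Observations made while $N_i<2L\bar m$ contribute at most $8L^3\bar m\le\bar\beta_i^2$ to the sum in (c). Every other observation lies in a block $2^l\le N_i<2^{l+1}$ with $2^l\ge L\bar m$. In this block $F=F_i$ is fixed and has rank at most $L$. Moreover,
$$b_{t,i}^2\le2\bar\beta_i^2\Big(\min\{1,\|Fh_t\|^2_{A_i^{-1}}\}+\frac{L^2}{N_i+1}\Big).$$

Let $H_t=I+\sum Fh_sh_s^\top F$, summed over earlier observations in the block. Writing $Fh_s=h_s-(I-F)h_s$ and using Lemma 4 and (8),
$$H_t\preceq2A_i+2LN_i(I-F)\preceq18LA_i .$$
By Fact 1, the minima in one block sum to at most $18L\cdot2L\log(1+LT)\le18L^3$. Summing over blocks gives $\sum_{t:\,i\in O_t}b_{t,i}^2\le L^5\bar\beta_i^2$.

Finally, $E_i$ and $\Omega_i$ are nondecreasing. Lemma 3 and part (b) therefore give
$$\sum_i\bar\beta_i^2\le C(L^7n\sqrt d+\tau q_T)\le L^{11}M. \qquad\square$$

### B.7 Proof of Theorem 2

Each masked round contributes at least one to the sum in Theorem 1(c). There are thus at most $L^{16}M$ of them, and each has regret at most $2kL$. It remains to sum over unmasked rounds.

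**(a)** By optimism, a round has regret at most $2\sum_{i\in S_t}b_{t,i}$. Cauchy–Schwarz and Theorem 1(c) bound the total by $2L^8\sqrt{kTM}$.

**(b)** By (7), $\|B_i^{-1}y_i-\vartheta_i\|_{B_i}\le L\sqrt{m+1}$. Hence $|\hat c^0_{t,i}-\bar c_{t,i}|\le b^0_{t,i}$.

For a decision $w$, let $I$ be its set of arms with $N_i'\ge k$. Apply Lemma 2 with $p=k$ to the rounds since the last growth step. The ignored slopes are constant there, so $G'^\top\alpha=\mu_I+Z$. Also $\alpha^\top Q'\alpha=\sum_s\rho_s^2\|z_s\|^2$. Expanding the square gives, for every $w$,
$$\big|U(w)-\|\mu_I\|^2\big|\le\tfrac12\|\mu_I\|^2+\kappa\sigma_w^2. \tag{9}$$

The vectors $\mu_{t,i}$ span a space of dimension at most $q$ that is fixed before round $t$. Typically the projection of $z_t$ onto it has squared norm at most $qL$. Together with (6) and (9), this gives $|\sum_iw_i\mu_{t,i}^\top z_t|\le\Gamma_t(w)$ for all $w$. By optimism, the round's regret is at most $2(b_t^0)^\top w_t+2\Gamma_t(w_t)$.

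The primed counts are restarted at most $m$ times, and $\bar m\le qL$. Fact 1 and Theorem 1(b) give the following sums over unmasked rounds, with $I$ taken at $w_t$:
$$\sum_t\sum_{i\in S_t}(b^0_{t,i})^2\le8L^3n\bar m^2,\qquad \sum_t\|\mu_I\|^2\le34k\tau q_T,$$
$$\sum_t\sigma_{w_t}^2\le Ln\bar m,\qquad \sum_t\sum_{i\in S_t}\mathbf 1\{N_i'<k\}\le nk\bar m .$$
By (9) and Cauchy–Schwarz, their regret is at most
$$2\sqrt{8L^3kTn\bar m^2}+2\sqrt{2qLT\,(51k\tau q_T+2\kappa Ln\bar m)}+2Lnk\bar m .$$
Substituting $\tau$ and $\kappa$, and using $\sqrt{k(d+k)}\le\sqrt{kd}+k$ and $n\bar m\le5M$, proves (b). □

### B.8 Lower bounds

Notation in this section is local, and all noise is standard Gaussian. We use Pinsker's inequality and the $\chi^2$ method for detection (see [8]).

**Lemma 5 (Hidden block).** *Fix a block of $p$ arms and $d\le N\le T$. Put $\Lambda=CN\log T$ and $\Delta^2=\sqrt{d/p}/(2\Lambda)$. Under $\mathbb P_0$ the block has zero slopes. Under $\mathbb P_1$ it has $\theta_i=\Delta s_iu$, with uniform signs $s_i$ and an independent uniform $u\in\{\pm d^{-1/2}\}^d$. Everything else is unchanged. If $\mathcal A$ is an event of the learner's history on which the block is observed in at most $N$ rounds, then $|\mathbb P_0(\mathcal A)-\mathbb P_1(\mathcal A)|\le1/4$.*

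*Proof.* With probability at least $0.99$, every set of at most $N$ contexts has $\sum x_tx_t^\top\preceq\Lambda I$. Indeed, the net argument of Lemma 4 fails with probability at most $T^N9^d2^{N/2}e^{-\Lambda/8}$.

Condition on such contexts, and stop before the block is observed in an $(N+1)$st round. Append artificial observations so that each arm of the block has design matrix exactly $\Lambda I$. This can only increase total variation.

The likelihood ratio of a block slope matrix $\Theta$ against zero is now $\exp(\langle\Theta,Y\rangle-\Lambda\|\Theta\|_F^2/2)$ for a statistic $Y$. It has mean one for every $\Theta$. Hence the product of the ratios for $\Theta$ and $\Theta'$ has mean $\exp(\Lambda\langle\Theta,\Theta'\rangle)$. Therefore
$$1+\chi^2=\mathbb E\,e^{\Lambda\Delta^2\langle s,s'\rangle\langle u,u'\rangle}\le\mathbb E\,e^{\langle s,s'\rangle^2/(8p)}\le(3/4)^{-1/2}.$$
Total variation is at most $\frac12\sqrt{\chi^2}+0.01<1/4$. □

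**The search term.** Let $g=\min\{k,q\}$, $p=\lfloor k/g\rfloor$ and $J=\lfloor n/(gp)\rfloor\ge64$. Form $g$ groups, each with $J$ blocks of $p$ arms. A decision picks one block per group and any subset of that block. Intercepts are zero. Independently in each group, one uniformly chosen block receives the slopes of Lemma 5 with $N=\lfloor4T/J\rfloor$. All other slopes are zero, so the rank is at most $q$.

Fix a group and condition on the others. With all its slopes zero, at most a quarter of its blocks are observed in more than $N$ rounds. By Lemma 5, the planted block is observed in at most $N\le T/16$ rounds with probability at least $1/2$.

In each round, with probability above $0.3$, $|u^\top x_t|\ge1/2$ and its sign opposes at least half of the $s_i$. The planted block then offers cost at most $-\Delta p/4$. With probability at least $0.9$ there are $T/4$ such rounds. So the group's expected regret is at least $cT\Delta p$. Summing over groups gives
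$$ckT\Delta\ge c\sqrt{Tn\sqrt{kgd}/\log T}.$$

**The estimation term.** Form $k$ groups, each with $R=\lfloor n/(2k)\rfloor$ pairs of arms. A decision picks one arm per group. Draw independent uniform vectors $u_1,\dots,u_J\in\{\pm\Delta/\sqrt D\}^D$, supported on coordinates $2,\dots,D+1$. Assign them to the $kR$ pairs as evenly as possible. If pair $r$ of a group receives $u_j$, its arms have means
$$f_r(x)\pm u_j^\top x,\qquad f_r(x)=\tfrac14\big((r/R)^2-2(r/R)x_1\big).$$
Take $(J,D)=(kR,\,q-1)$ or $(\min\{q-1,kR\},\,d-1)$, whichever has the larger product. The rank is at most $q$, and $JD\ge cq(n+d)$. Set $\Delta^2=cJD/(kT\log n)$.

Compare with the law in which every $u_j$ is zero. The mutual information between the $JD$ hidden signs and the history is at most
$$\tfrac12kT\,\mathbb E\max_j(u_j^\top x)^2\le CkT\Delta^2\log n\le JD/32 .$$
Let $\bar u_j$ be the posterior mean before a round. Independence of the signs and Pinsker's inequality give $J^{-1}\sum_j\mathbb E\|\bar u_j\|^2\le\Delta^2/16$. The average of $\mathbb E\|\bar u_j\|$ over pairs is thus at most $\Delta/2$.

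The windows $|x_1-r/R|\le1/(4R)$ are disjoint and have probability at least $c/R$ each. In window $r$, all other pairs have base cost larger by at least $1/(8R^2)$. The optimal cost in the group is at most $f_r(x)-|u_j^\top x|$. Since $(y-\frac1{8R^2})_+\le2R^2y^2$, the learner's posterior expected cost is at least
$$f_r(x)-|\bar u_j^\top x|-2R^2\sum_{j'}(\bar u_{j'}^\top x)^2,$$
where the sum runs over the group's other pairs. Expected regret in this window is therefore at least
$$\sqrt{2/\pi}\,(\Delta-\mathbb E\|\bar u_j\|)-2R^3\Delta^2 .$$
The horizon condition gives $\Delta\le1/(12R^3)$. Regret is nonnegative, so summing over windows, groups and rounds gives
$$ckT\Delta\ge c\sqrt{kTq(n+d)/\log T}.$$
The larger of the two constructions proves Theorem 3(a).

**Arm-level optimism.** Let $\mathcal W$ contain all sets of at most $k$ arms. Use Lemma 5 with $p=1$ and $N=\lfloor kT/n\rfloor$. Under $\mathbb P_0$ every arm has constant mean $\Delta/4$, so the empty decision is optimal. Let $T_i$ count selections of arm $i$, and put $\Sigma=\sum_iT_i$.

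Let $\mathcal A_i$ be the event that $T_i\le N$ and $\ell_{t,i}<0$ in fewer than $T/4$ rounds. If the slope is planted on arm $i$, its mean is negative in at least $T/4$ rounds with probability at least $0.9$. Validity of the bounds then gives $\mathbb P_1(\mathcal A_i)\le0.2$. Hence $\mathbb P_0(\mathcal A_i)\le0.45$.

Outside $\mathcal A_i$, either $nT_i\ge kT$, or arm $i$ is omitted despite a negative score in at least $T/8$ rounds. Each such round selects $k$ arms. Therefore $\mathbb E_0[nT_i+\Sigma]\ge kT/16$. Averaging over $i$ gives $\mathbb E_0\Sigma\ge kT/32$. The regret is
$$\tfrac\Delta4\,\mathbb E_0\Sigma\ge c\sqrt{kTn\sqrt d/\log T}.$$
Together with the estimation term, this proves Theorem 3(b). □

### B.9 Proof of Proposition 1

The learner picks one of two arms, and arm 1 always costs zero. Under $\mathbb P_0$, arm 2 costs $\frac14+\mathcal N(0,1)$. Under $\mathbb P_1$, it costs $\frac14+\theta^\top x_t+\mathcal N(0,\frac34)$, where $\theta\sim\mathcal N(0,I/(4d))$.

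Under $\mathbb P_0$ the constant feature makes the head of arm 2 correctly specified. By Fact 1, with probability $0.9$ its error is always at most $\beta_0\|h_t\|_{B_2^{-1}}$, where $\beta_0^2=Cm\log T$. Arm 1 has a nonpositive score. So arm 2 is selected only when $(\beta+\beta_0)\|h_t\|_{B_2^{-1}}\ge1/4$. By Fact 1 and the hypothesis, this happens at most $N=\lfloor c'\sqrt{d/\log T}\rfloor$ times, for a small constant $c'$.

For a set $S$ of at most $N$ rounds with context matrix $X_S$, put $K_S=\frac14(X_SX_S^\top/d-I)$. The singular values of $X_S$ lie within $C(\sqrt N+u)$ of $\sqrt d$ with probability $1-2e^{-u^2}$ [22, Theorem 4.6.1]. A union bound gives $\|K_S\|^2\le CN\log T/d\le1/4$ for all such $S$, with probability $0.99$.

Condition on these contexts and stop before the $(N+1)$st selection. Let $S$ be the selected rounds, and let $y$ be the observed costs minus $1/4$. The likelihood ratio compares the densities of $\mathcal N(0,I)$ and $\mathcal N(0,I+K_S)$ at $y$. Using $(I+K_S)^{-1}\preceq I-K_S+2K_S^2$,
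$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac12\mathbb E_0\big[\operatorname{tr}K_S-y^\top K_Sy+2\|K_Sy\|^2\big]\le CN^2\log T/d .$$
Here $y^\top K_Sy-\operatorname{tr}K_S$ has mean zero because it is a martingale in the successive observations.

By Pinsker's inequality, arm 2 is selected at most $N$ times with $\mathbb P_1$-probability at least $0.8$. The hypothesis forces $d$ and $T$ to be large. So with probability at least $0.9$, we have $\|\theta\|\in[0.4,0.6]$ and arm 2 has mean below $-1/4$ in at least $T/20$ rounds. On both events the regret is at least $(T/20-N)/4$. Some admissible $\theta$ therefore has expected regret at least $cT$. □
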